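# Nonsmooth analysis of singular values with dimension-free error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Sendov expressed the subgradients of a singular value function $f\circ\sigma$ through those of the absolutely symmetric function $f$. We determine what happens to the error term of the subgradient inequality in this correspondence. For every such $f$ and every unitarily invariant norm, a nondecreasing error $\omega(t)$ becomes at most an absolute constant times $t^2\int_t^\infty\omega(u)u^{-3}\,du$. For the operator norm this dimension-free bound is optimal up to the constant. It follows that smoothness of order $p\in(1,2)$, of functions and of norms, passes from vectors to matrices with constants independent of the dimension. We show that this fails for $p=2$.

**Key words and phrases:** singular values, regular subdifferential, unitarily invariant norm, trace inequality, majorization, modulus of smoothness.

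**AMS Subject Classification.** Primary 49J52, 15A18; Secondary 15A60, 46B20, 47B10.

## 1 Introduction

Let $f:\mathbb R^n\to[-\infty,+\infty]$ be invariant under permutations and sign changes of its arguments, and let $\sigma(X)$ be the vector of singular values of an $n\times m$ matrix $X$. Building on the eigenvalue case [11], Lewis and Sendov [12, Theorem 7.1] proved that

$$\hat\partial(f\circ\sigma)(X)=O(n,m)^X.\operatorname{Diag}\hat\partial f(\sigma(X)),\tag{1}$$

where $\hat\partial$ is the regular subdifferential and $O(n,m)^X$ collects the singular value decompositions of $X$. Their formulae for limiting and horizon subgradients follow from the regular case by taking limits. Proximal and Clarke subgradients are treated in [13], and a shorter proof appears in [8]. The formula has since been extended to Euclidean Jordan algebras [15] and to spectral decomposition systems [5], and it has second-order counterparts [7, 9, 16].

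Formula (1) says that an inequality $f(x+h)\ge f(x)+y^Th-o(\|h\|)$ yields one of the same kind for matrices. It does not say how large the new error is. The proof in [12] uses a first-order expansion of $\sigma$ whose remainder depends on the gaps between the singular values. For the Frobenius norm and a quadratic error nothing is lost, since one can complete the square and apply von Neumann's trace inequality; this is in essence the mechanism of [8]. Passing from there to another norm, however, can cost a power of $n$.

Our main result, Theorem 7.1, is a quantitative form of (1) for every $f$, every unitarily invariant norm and every nondecreasing error $\omega$. The error for $f\circ\sigma$ is at most $C\omega^\sharp$, where $C$ is an absolute constant and

$$\omega^\sharp(t)=2\int_1^\infty\omega(tu)\,u^{-3}\,du.\tag{2}$$

Neither the dimension nor the gaps appear. The theorem includes a refined bound, from which (1) follows. For the operator norm, no dimension-free bound can be smaller than $\omega^\sharp$ at any point. We make no attempt to optimize $C$.

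The closest dimension-free results we know concern special functions. The moduli of smoothness of the Schatten norms were estimated by Tomczak-Jaegermann [17], and sharply by Ball, Carlen and Lieb [2]; see [10] for uses in optimization. Power type estimates for other unitarily invariant norms were proved in [18] under lattice convexity and concavity assumptions with constant one. A qualitative transfer of uniform convexity is in [6]. Corollary 7.6 gives a quantitative transfer for every norm. The transform (2) is of Marchaud type, and its first-order analogue appears in the estimates of Aleksandrov and Peller [1] for functions of one self-adjoint variable.

The proof starts from an observation: testing the subgradient inequality at signed permutations of $x$ shows that $y$ is almost ordered like $x$. Sections 3 and 4 prove a trace inequality for almost ordered vectors. Section 5 extracts the required ordering, and Section 6 combines the two.

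## 2 Subgradients with a prescribed error

We largely keep the notation of [12]. Let $n\le m$, and let $M_{n,m}$ be the space of real $n\times m$ matrices with $\langle X,Y\rangle=\operatorname{tr}X^TY$. A pair $(U,V)$ in $O(n,m)=O(n)\times O(m)$ sends $X$ to $(U,V).X=U^TXV$, and

$$O(n,m)^X=\{(U,V):(U,V).\operatorname{Diag}\sigma(X)=X\}.$$

The group of signed permutation matrices is $P_{(-)}(n)$, and functions invariant under it are *absolutely symmetric*. An absolutely symmetric norm on $\mathbb R^n$ gives the matrix norm $\|Z\|=\|\sigma(Z)\|$, and every unitarily invariant norm arises this way. In particular, $\|Z\|_1$ is the trace norm and $\|Z\|_\infty$ is the operator norm.

**Definition 2.1 (Error Function)** An *error function* is a nondecreasing function $\omega:[0,\infty)\to[0,+\infty]$.

Since $\omega^\sharp(t)=2t^2\int_t^\infty\omega(u)u^{-3}du$ for $t>0$, we have

$$\omega\le\omega^\sharp,\qquad \omega^\sharp(ct)\le c^2\omega^\sharp(t)\quad(c\ge1).\tag{3}$$

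**Definition 2.2 ($\omega$-Subgradient)** Let $f$ be an extended-real-valued function on $\mathbb R^n$ or $M_{n,m}$, finite at $x$, and fix a norm. The set $\partial_\omega f(x)$ consists of all $y$ such that

$$f(x+h)\ge f(x)+\langle y,h\rangle-\omega(\|h\|)\quad\text{for all }h.$$

Because $\omega$ may be infinite, local inequalities are included. The regular subdifferential $\hat\partial f(x)$ is the union of the sets $\partial_\omega f(x)$ over all $\omega$ with $\omega(t)=o(t)$ as $t\downarrow0$.

For a vector $v$, let $\hat v$ list the numbers $|v_i|$ in nonincreasing order, and put $S_k(v)=\sum_{i\le k}\hat v_i$. We write $v\prec_w s$ if $S_k(v)\le S_k(s)$ for all $k$. For $\tau\geq 0$ we have

$$\sum_i(|v_i|-\tau)_+=\max_{k\ge0}\,\big(S_k(v)-k\tau\big).\tag{4}$$

The eigenvalues of a symmetric matrix $A$, in nonincreasing order, form the vector $\lambda(A)$. The following facts, due to Fan, Lidskii, Mirsky and Schur, can be found in [3, Chapters II–IV].

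**Proposition 2.3 (Majorization)**

*(i) If $u\prec_w u'$ and $v\prec_w v'$, then $(u,v)\prec_w(u',v')$, $u+v\prec_w\hat u'+\hat v'$ and $|u^Tv|\le(\hat u')^T\hat v'$. Also $\|u\|\le\|u'\|$ for every absolutely symmetric norm.*

*(ii) We have $\sigma(A+B)\prec_w\sigma(A)+\sigma(B)$ and $\sigma(A)-\sigma(B)\prec_w\sigma(A-B)$. For symmetric matrices, $\lambda(A)-\lambda(B)\prec_w\sigma(A-B)$.*

*(iii) If $A'$ is a block diagonal part of a square matrix $A$, then $\sigma(A')\prec_w\sigma(A)$. The squares of the entries in any $k$ rows of $A$ sum to at most $\sum_{i\le k}\sigma_i(A)^2$.*

*(iv) If $A$ is symmetric and $h$ is a nonincreasing vector, then $h^T\operatorname{diag}A\le h^T\lambda(A)$.*

## 3 Principal submatrices

In this section and the next, matrices are symmetric of order $N$, and $x\in\mathbb R^N$ is a fixed nonincreasing vector. The *truncation* $Z^{[\tau]}$ has the same eigenvectors as $Z$, with the eigenvalues clipped to $[-\tau,\tau]$. Thus $\|Z-Z^{[\tau]}\|_1=\sum_i(\sigma_i(Z)-\tau)_+$.

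Let $A=\operatorname{Diag}x+Z$ and $G\subset\{1,\dots,N\}$, and let $A[G]$ be the principal submatrix indexed by $G$. Define $\Lambda_G(Z)\in\mathbb R^N$ as follows. Its entries in the positions $G$ are the eigenvalues of $A[G]$ in nonincreasing order, and its entry in a position $i\notin G$ is $A_{ii}$. As $G$ shrinks from the whole index set to the empty set, this vector passes from $\lambda(A)$ to $\operatorname{diag}A$.

**Lemma 3.1 (Deletion)** *Let $G'\subset G$, $k=|G\setminus G'|$, $s=\sigma(Z)$ and $\Delta=\Lambda_G(Z)-\Lambda_{G'}(Z)$. Then:*

*(a) $\Lambda_G(Z)-\Lambda_G(Z')\prec_w\sigma(Z-Z')$ for every $Z'$, and in particular $\Lambda_G(Z)-x\prec_w s$;*

*(b) $\Delta$ vanishes outside $G$, and $h^T\Delta\ge0$ whenever $h$ is nonincreasing on $G$;*

*(c) $\|\Delta\|_1\le6S_k(s)$;*

*(d) $x^T\Delta\le7\sum_{i\le k}s_i^2$.*

**Proof.** For (a), apply Proposition 2.3(ii) on the block $G$, then (i) and (iii), and note that $\Lambda_G(0)=x$. For (b), the restriction of $\Lambda_{G'}(Z)$ to $G$ is the diagonal of $A[G]$ in a suitable orthonormal basis, so Proposition 2.3(iv) applies.

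For (c), suppose first that $G\setminus G'=\{i\}$. Consider the numbers which, substituted for the $i$th entry of $\Lambda_{G'}(Z)$, make that vector nonincreasing on $G$. Let $v$ be the one closest to $x_i$. Since $x$ is nonincreasing and $\|\Lambda_{G'}(Z)-x\|_\infty\le s_1$, we have $|v-x_i|\le s_1$, and so $|v-A_{ii}|\le2s_1$.

The modified vector lists on $G$ the ordered eigenvalues of $A[G']\oplus(v)$. This matrix is within $2s_1+|v-A_{ii}|$ of $A[G]$ in trace norm. By Proposition 2.3(ii),

$$\|\Delta\|_1\le2s_1+2|v-A_{ii}|\le6s_1.$$

Deleting one index at a time gives $\|\Delta\|_1\le6k\|Z\|_\infty$ for any $k\ge1$. Apply this bound to $Z^{[s_k]}$ and use (a) twice:

$$\|\Delta\|_1\le6ks_k+2\big(S_k(s)-ks_k\big)\le6S_k(s).$$

For (d), write

$$2x^T\Delta=\big(\|\Lambda_G(Z)\|_2^2-\|\Lambda_{G'}(Z)\|_2^2\big)-\big(\Lambda_G(Z)+\Lambda_{G'}(Z)-2x\big)^T\Delta.$$

The first bracket is the sum of the squares of the off-diagonal entries of $Z[G]$ whose row or column lies in $G\setminus G'$. It is at most $2\sum_{i\le k}s_i^2$. By (a), both $\Delta$ and the second bracket are $\prec_w2s$. Together with (c), this gives $\Delta\prec_w6(s_1,\dots,s_k,0,\dots,0)$. Hence the last term has absolute value at most $12\sum_{i\le k}s_i^2$. ■

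## 4 Almost ordered vectors

We now extend Proposition 2.3(iv) to vectors that are only approximately nonincreasing.

**Definition 4.1 (Controlled Vector)** For $i\in G$, let $\mu_i:[0,\infty)\to[0,\infty)$ be nondecreasing. A vector $y$ is *controlled by $(\mu_i)$ on $G$* if

$$y_j-y_i\le\mu_i(x_i-x_j)+\mu_j(x_i-x_j)\quad\text{for all }i<j\text{ in }G.$$

The next lemma will be used repeatedly in an induction, so it matters that the control is retained exactly. Its proof uses the standard construction of potentials from shortest paths.

**Lemma 4.2 (Ordered Part)** *Suppose $y$ is controlled by $(\mu_i)$ on $G$, and all the $\mu_i$ are bounded by $b$. Then $y=h+\psi$ on $G$, where $h$ is nonincreasing, $\psi$ is controlled by $(\mu_i)$, and $\|\psi\|_\infty\le b$.*

**Proof.** For $i<j$ in $G$, introduce a forward arc $i\to j$ of cost $\mu_i(x_i-x_j)+\mu_j(x_i-x_j)$ and a backward arc $j\to i$ of cost $y_i-y_j$. Any walk from $u$ to $v$ costs at least $y_v-y_u$, so there are no negative cycles. Let $\pi_v\le0$ be the least cost of a walk ending at $v$, the empty walk included. Along each arc, $\pi$ increases by at most the cost of the arc. Hence $\pi$ is controlled by $(\mu_i)$ and $y-\pi$ is nonincreasing. It remains to show that $\pi_v\ge-2b$, for then we may take $\psi_v=\pi_v+b$.

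Take an optimal walk $v_0,\dots,v_R=v$ with as few arcs as possible. Then $v_q>v_p$ whenever $q\ge p+2$. Otherwise the segment from $v_p$ to $v_q$ could be deleted, or replaced by one backward arc, without raising the cost.

Consider a backward arc $v_p\to v_{p+1}$, and put $g=x_{v_{p+1}}-x_{v_p}$. Its cost is at least $-\mu_{v_p}(g)-\mu_{v_{p+1}}(g)$. If there is a preceding arc, then $v_{p-1}<v_{p+1}<v_p$. That arc is therefore forward, and its $\mu_{v_p}$ term is at least $\mu_{v_p}(g)$. Likewise the following arc, if there is one, is forward, and its $\mu_{v_{p+1}}$ term is at least $\mu_{v_{p+1}}(g)$. No term is used twice in these cancellations. Only the negative terms at $v_0$ and $v_R$ can remain, so the total cost is at least $-2b$. ■

**Theorem 4.3 (Almost Ordered Vectors)** *Let $\tau_0\ge\dots\ge\tau_L>\tau_{L+1}=0$, let $\{1,\dots,N\}=G_0\supset\dots\supset G_{L+1}=\emptyset$, and let $K,b_0,\dots,b_L\ge0$. Suppose that $\|Z\|_\infty\le\tau_0$ and that, for $0\le l\le L$,*

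$$\sum_i(\sigma_i(Z)-\tau_{l+1})_++(N-|G_{l+1}|)\,\tau_{l+1}\le K2^l,\tag{5}$$

$$y_j-y_i\le b_l\Big(1+\frac{x_i-x_j}{\tau_l}\Big)\quad\text{for all }i<j\text{ in }G_l.\tag{6}$$

*Then $A=\operatorname{Diag}x+Z$ satisfies $y^T(\operatorname{diag}A-\lambda(A))\le34K\sum_{l=0}^L2^lb_l$.*

**Proof.** Write $s=\sigma(Z)$ and $\Lambda_l^p=\Lambda_{G_l}(Z^{[\tau_p]})$. For $0\le p\le q\le L$, telescoping gives

$$\min(s_i,\tau_p)^2\le\tau_{q+1}^2+2\sum_{l=p}^q\tau_l(s_i-\tau_{l+1})_+.$$

Sum over $i\le N-|G_{q+1}|$ and use (5) and Lemma 3.1(d). The result is

$$x^T(\Lambda_p^p-\Lambda_{q+1}^p)\le14K\sum_{l=p}^q2^l\tau_l.\tag{7}$$

We prove the following claim by induction on $q-p$. If $a_p,\dots,a_q\ge0$, and $y$ is any vector controlled on $G_p$ by

$$\mu_i(g)=\min\{b_l+a_lg:\ p\le l\le q,\ i\in G_l\},$$

then

$$y^T(\Lambda_{q+1}^p-\Lambda_p^p)\le K\sum_{l=p}^q2^l(6b_l+28a_l\tau_l).\tag{8}$$

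For an empty range, $p=q+1$, both sides vanish whatever $y$ is.

Let $a_c$ be the least of $a_p,\dots,a_q$. The vector $y+2a_cx$ satisfies the hypothesis with each $a_l$ replaced by $a_l-a_c$. By (7), inequality (8) for these new data implies (8) for the original ones. So we may assume $a_c=0$.

Narrowing the range of $l$ can only increase the $\mu_i$. The induction hypothesis for the range $p,\dots,c-1$ therefore bounds $y^T(\Lambda_c^p-\Lambda_p^p)$ by the terms of (8) with $l<c$.

On $G_c$ we have $\mu_i\le b_c$. Decompose $y=h+\psi$ there by the Ordered Part Lemma (4.2), and extend $\psi$ by zero. Lemma 3.1(b) gives

$$y^T(\Lambda_{q+1}^p-\Lambda_c^p)\le\psi^T(\Lambda_{q+1}^p-\Lambda_c^p).$$

Now split

$$\Lambda_{q+1}^p-\Lambda_c^p=(\Lambda_{q+1}^{c+1}-\Lambda_{c+1}^{c+1})+(\Lambda_{q+1}^p-\Lambda_{q+1}^{c+1})+(\Lambda_c^{c+1}-\Lambda_c^p)+(\Lambda_{c+1}^{c+1}-\Lambda_c^{c+1}).$$

By the induction hypothesis for the range $c+1,\dots,q$, the product of $\psi$ with the first bracket is bounded by the terms of (8) with $l>c$. By Lemma 3.1(a), (c) and (5), the other three brackets have total $\ell_1$ norm at most

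$$2\sum_i(s_i-\tau_{c+1})_++6(N-|G_{c+1}|)\tau_{c+1}\le6K2^c.$$

Since $\|\psi\|_\infty\le b_c$, this proves (8).

Finally take $p=0$, $q=L$ and $a_l=b_l/\tau_l$. The sets $G_l$ are nested, so (6) bounds $y_j-y_i$ by the larger of $\mu_i(x_i-x_j)$ and $\mu_j(x_i-x_j)$. Thus (8) applies, with $\Lambda_0^0=\lambda(A)$ and $\Lambda_{L+1}^0=\operatorname{diag}A$. ■

## 5 Inversions

In this section $x,y\in\mathbb R^n$ are arbitrary, and $1=s_1\ge\dots\ge s_n\ge0$. We measure the disagreement between the orderings of $x$ and $y$ by

$$\Gamma(t)=\max\{y^T(Px-x):\ P\in P_{(-)}(n),\ Px-x\prec_w ts\}.\tag{9}$$

This is a bounded error function. Our aim is to produce data as in Theorem 4.3, with $\sum2^lb_l$ bounded in terms of $\Gamma^\sharp$.

Let $L$ be the largest integer with $2^L\le S_n(s)$. For $0\le l\le L$, put $\tau_l=s_k$, where $k$ is the least index with $S_k(s)\ge2^l$. Put $\tau_{L+1}=0$. Then $1=\tau_0\ge\dots\ge\tau_L>0$ and

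$$\sum_i(s_i-\tau_l)_+\le2^l\qquad(0\le l\le L+1).\tag{10}$$

**Lemma 5.1 (Scales)** *Suppose the entries of a nonnegative vector $v\in\mathbb R^n$ are divided into groups $l=0,\dots,L$, and that the entries in group $l$ are at most $\tau_l$ and have sum at most $c2^l$. Then $v\prec_w(2c+1)s$.*

**Proof.** Given $k$, choose $l$ with $2^l\le S_k(s)<2^{l+1}$. The groups $0,\dots,l$ have total sum at most $2cS_k(s)$. All other entries are at most $\tau_{l+1}\le s_k$, so any $k$ of them sum to at most $S_k(s)$. ■

We use *signed indices* $\pm1,\dots,\pm n$, with $x_{-i}=-x_i$ and $y_{-i}=-y_i$. The levels and radii below are the same for $i$ and $-i$, and sums of radii run over positive indices only.

**Lemma 5.2 (Covering)** *There are levels $\ell(i)\in\{0,\dots,L\}$, radii $r_i\geq 0$ and numbers $b_0\ge\dots\ge b_L\ge0$ such that:*

*(a) $\tau_{\ell(i)+1}\le r_i\le\tau_{\ell(i)}$ for each $i$, and $\sum_{\ell(i)=l}r_i\le10\cdot2^l$ for each $l$;*

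*(b) $\sum_l2^lb_l\le4\Gamma^\sharp(9)$;*

*(c) if signed indices $i,j$ have levels at least $l$ and $x_i-x_j>r_i+r_j$, then*

$$y_j-y_i\le b_l\Big(1+\frac{x_i-x_j}{\tau_l}\Big).$$

**Proof.** An *inversion* is a pair $e=(i,j)$ of signed indices with $g_e:=x_i-x_j>0$ and $\eta_e:=y_j-y_i>0$. It *covers* the indices $|i|$ and $|j|$. A *matching* is a set of inversions no two of which cover a common index.

The signed permutation exchanging $i$ and $j$ moves each covered entry of $x$ by $g_e$. It increases $y^Tx$ by $\eta_eg_e$, or by half of this if $j=-i$. For the inversions in a matching these increases add.

**Part I. The construction.** Start with $V_0=\{1,\dots,n\}$. At stage $l=0,\dots,L$, consider the inversions that cover only indices in $V_l$ and have $g_e>\tau_{l+1}$. Give each of them the *weight* $w_e=\min(g_e,\tau_l)$ and the *value* $\eta_ew_e/g_e$. Let $\beta_l$ be the least $\beta\ge0$ such that every matching of these inversions with all values greater than $\beta$ has total weight less than $2^l$. We choose two matchings.

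If $\beta_l=0$, put $M_l=\emptyset$. Otherwise some matching has all values at least $\beta_l$ and total weight at least $2^l$. Let $M_l$ be a minimal one. Its weight is at most $2^{l+1}$, since $\tau_l\le1$.

Construct $M_l'$ greedily from the inversions of value greater than $\beta_l$, taken in order of nonincreasing $g_e$. Its weight is less than $2^l$. Every inversion $e$ of value greater than $\beta_l$ shares a covered index with some $e'\in M_l'$ having $g_{e'}\ge g_e$.

Obtain $V_{l+1}$ from $V_l$ by removing the indices covered by $M_l$ or $M_l'$. A removed index $i$ is treated as follows.

- If $i$ is covered by $e\in M_l'$ with $g_e\ge\tau_l$, put $\ell(i)=l-1$ and $r_i=\tau_l$. This cannot occur for $l=0$, because $M_0'$ has weight less than $1=\tau_0$.
- If $i$ is covered by $e\in M_l'$ with $g_e<\tau_l$, put $\ell(i)=l$ and $r_i=g_e$.
- Otherwise put $\ell(i)=l$ and $r_i=\tau_{l+1}$.

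The indices in $V_{L+1}$ receive level $L$ and radius $0$. Note that every index of level at least $l$ lies in $V_l$. Finally, put $b_l=\max_{p\ge l}\beta_p$.

**Part II. The three properties.** The bounds on $r_i$ in (a) hold by construction. An index of level $l$ with positive radius is covered by an inversion in $M_l$, $M_l'$ or $M_{l+1}'$ whose weight is at least that radius. These radii therefore sum to at most $2(2^{l+1}+2^l+2^{l+1})=10\cdot 2^l$.

For (b), observe that $M=\bigcup_lM_l$ is a matching. By the Scales Lemma (5.1) with $c=4$, the vector with entry $w_e$ at each index covered by $e\in M$, and zero elsewhere, is $\prec_w9s$. So performing all the exchanges $e\in M$ with $g_e\le tw_e$ gives a signed permutation $P$ with $Px-x\prec_w9ts$. Hence

$$\sum_l2^l\beta_l\le\sum_{e\in M}\eta_eg_e\Big(\frac{w_e}{g_e}\Big)^2=2\int_1^\infty\Big(\sum_{e\in M,\ g_e\le tw_e}\eta_eg_e\Big)\frac{dt}{t^3}\le2\Gamma^\sharp(9).$$

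Since $\sum2^lb_l\le2\sum2^l\beta_l$, property (b) follows.

For (c), we may assume that $e=(i,j)$ is an inversion. Let $p$ be the least integer $p\ge l$ with $g_e>\tau_{p+1}$. Since $g_e>r_i+r_j$, property (a) gives $p\le\min(\ell(i),\ell(j))$. Thus $e$ is considered at stage $p$. If its value there exceeded $\beta_p$, the greedy property of $M_p'$ would give one of $i,j$ either level $p-1$ or radius at least $g_e$. Both are impossible, so

$$\eta_e\le\beta_p\max(1,g_e/\tau_p).$$

Either $p=l$ or $g_e\le\tau_p$, and in both cases (c) follows. ■

Property (c) says nothing about pairs whose entries in $x$ are very close. We deal with those by moving $x$ slightly.

**Lemma 5.3 (Reordering)** *With the data of Lemma 5.2, there are numbers $\tilde x_i=-\tilde x_{-i}$ with $|\tilde x_i-x_i|\le r_i$ and the following property. If signed indices $i,j$ have levels at least $l$, and $(\tilde x_i,y_i)\ge(\tilde x_j,y_j)$ lexicographically, then*

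$$y_j-y_i\le10b_l\Big(1+\frac{\tilde x_i-\tilde x_j}{2\tau_l}\Big).\tag{11}$$

**Proof.** Write $j\rhd i$ if

$$y_j-y_i>5(b_{\ell(i)}+b_{\ell(j)})\quad\text{and}\quad x_i-x_j\le r_i+r_j.$$

This relation is transitive. Indeed, let $j\rhd v\rhd i$, and let $l$ be the least of the three levels. The first condition for $j\rhd i$ clearly holds. Moreover $y_j-y_i>5b_l$ and $x_i-x_j\le r_i+r_j+2r_v\le4\tau_l$. If the second condition failed, Lemma 5.2(c) would give $y_j-y_i\le5b_l$, a contradiction.

Put $\xi_j=\max\{x_i-r_i:\ i=j\text{ or }j\rhd i\}$. Then $|\xi_j-x_j|\le r_j$, and by transitivity $j\rhd i$ implies $\xi_j\ge\xi_i$. Since $j\rhd i$ is equivalent to $-i\rhd-j$, the numbers $\tilde x_j=(\xi_j-\xi_{-j})/2$ have the same two properties.

If $(\tilde x_i,y_i)\ge(\tilde x_j,y_j)$ lexicographically, then $j\rhd i$ must fail. So either $y_j-y_i\le10b_l$, or Lemma 5.2(c) applies and gives $y_j-y_i\le b_l\big(3+(\tilde x_i-\tilde x_j)/\tau_l\big)$. Each alternative implies (11). ■

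## 6 A local trace inequality

Von Neumann's inequality says that, for any $y$ and $W$, some signed permutation $z$ of $\sigma(W)$ satisfies $\langle\operatorname{Diag}y,W\rangle\le y^Tz$. When $W$ is close to $\operatorname{Diag}x$, that vector $z$ may be far from $x$. The next theorem bounds the cost of requiring $z$ to stay close to $x$ in all absolutely symmetric norms at once.

**Theorem 6.1 (Local Trace Inequality)** *Let $x,y\in\mathbb R^n$ and $Z\in M_{n,m}$, and define $\Gamma$ by (9) with $s=\sigma(Z)$. Then some signed permutation $z$ of $\sigma(\operatorname{Diag}x+Z)$ satisfies*

$$z-x\prec_w43\,\sigma(Z)\qquad\text{and}\qquad\langle\operatorname{Diag}y,Z\rangle\le y^T(z-x)+60000\,\Gamma^\sharp(9).$$

**Proof.** The case $Z=0$ is trivial. Otherwise scale $x$ and $Z$ together so that $s_1=1$, and apply Lemmas 5.2 and 5.3. The assertion is unchanged if we apply one signed permutation to $x$, $y$ and the rows of $Z$, and the underlying permutation to the first $n$ columns of $Z$. We may therefore assume that, lexicographically,

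$$(\tilde x_1,y_1)\ge\dots\ge(\tilde x_n,y_n)\ge(0,0).$$

Write $W=\operatorname{Diag}x+Z=\operatorname{Diag}\tilde x+\tilde Z$ and take $z=\sigma(W)$. The Scales Lemma gives $r\prec_w21s$. Hence

$$z-\tilde x\prec_w\sigma(\tilde Z)\prec_w s+\hat r\prec_w22s,$$

and so $z-x\prec_w43s$. Also $\|\tilde Z\|_\infty\le2\tau_0$.

Let $k_l$ be the number of positive indices of level at most $l$. By Lemma 5.2(a),

$$\sum_i(r_i-\tau_{l+1})_++k_l\tau_{l+1}=\sum_{\ell(i)\le l}r_i\le20\cdot2^l.$$

Combining this with (4), (10) and $\sigma(\tilde Z)\prec_w s+\hat r$ gives

$$\sum_i(\sigma_i(\tilde Z)-2\tau_{l+1})_++2k_l\tau_{l+1}\le42\cdot2^l.\tag{12}$$

We pass to the symmetric matrix $D(W)=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Use the orthonormal basis consisting of the vectors $(e^i,\pm e^i)/\sqrt2$, indexed by $\pm i$ for $i\le n$, and the $m-n$ *extra* vectors $(0,e^j)$ for $j>n$. List the indices in the order $1,\dots,n$, then the extra indices, then $-n,\dots,-1$. Give each extra index the level $L$ and the entries $\tilde x_j=y_j=0$.

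In this basis $D(\operatorname{Diag}\tilde x)$ is diagonal, and its diagonal is the extended vector $\tilde x$, which is nonincreasing. At the index $\pm i$, the diagonal entry of $D(W)$ is $\pm W_{ii}$ and its ordered eigenvalue is $\pm z_i$. At the extra indices both vanish.

Inequality (11) holds for every pair of indices of levels at least $l$, taken in the listed order. For signed indices this is Lemma 5.3. For a pair made of $\pm i$ and an extra index, it follows by halving (11) for $(i,-i)$. For two extra indices it is trivial.

Apply Theorem 4.3 to $D(W)=D(\operatorname{Diag}\tilde x)+D(\tilde Z)$, with thresholds $2\tau_l$, constants $10b_l$, and $G_l$ the set of indices of level at least $l$. Passing from $\tilde Z$ to $D(\tilde Z)$ doubles the left side of (12), so (5) holds with $K=84$. The extra indices contribute nothing to (5), because $\tau_{L+1}=0$. We obtain

$$2y^T(\operatorname{diag}W-z)\le34\cdot84\cdot10\sum_l2^lb_l\le114240\,\Gamma^\sharp(9).$$

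Since $\langle\operatorname{Diag}y,Z\rangle=y^T(\operatorname{diag}W-x)$, the theorem follows. ■

## 7 The main result

From now on $C=5\cdot10^6$, and $\omega\wedge\gamma$ denotes the function $t\mapsto\min(\omega(t),\gamma)$.

**Theorem 7.1 (Subgradients With Error)** *Fix any absolutely symmetric norm on $\mathbb R^n$, the corresponding norm on $M_{n,m}$, and any error function $\omega$. Let $f:\mathbb R^n\to[-\infty,+\infty]$ be absolutely symmetric and finite at $\sigma(X)$. Then*

$$O(n,m)^X.\operatorname{Diag}\partial_\omega f(\sigma(X))\subset\partial_{C\omega^\sharp}(f\circ\sigma)(X).\tag{13}$$

*Moreover, each $Y$ in the left-hand set satisfies, for all $Z\in M_{n,m}$,*

$$f(\sigma(X+Z))\ge f(\sigma(X))+\langle Y,Z\rangle-\omega(43\|Z\|)-C(\omega\wedge\gamma)^\sharp(\|Z\|),\tag{14}$$

*where $\gamma=\sigma(X)^T\sigma(Y)-\langle X,Y\rangle$. In the other direction, if $\omega(t)=o(t)$ as $t\downarrow0$, then*

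$$\partial_\omega(f\circ\sigma)(X)\subset O(n,m)^X.\operatorname{Diag}\partial_\omega f(\sigma(X)).\tag{15}$$

**Proof.** By orthogonal invariance, it suffices to prove (13) and (14) for $X=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$, where $x=\sigma(X)$ and $y\in\partial_\omega f(x)$. For a signed permutation $P$ we have $f(Px)=f(x)$, so

$$y^T(Px-x)\le\omega(\|Px-x\|).$$

Also $y^T(Px-x)\le\hat y^T\hat x-y^Tx=\gamma$. Fix $Z$. The function $\Gamma$ of Theorem 6.1 then satisfies $\Gamma(t)\le(\omega\wedge\gamma)(t\|Z\|)$, and (3) gives $\Gamma^\sharp(9)\le81(\omega\wedge\gamma)^\sharp(\|Z\|)$. With the vector $z$ from that theorem,

$$\begin{aligned}f(\sigma(X+Z))=f(z)&\ge f(x)+y^T(z-x)-\omega(43\|Z\|)\\&\ge f(x)+\langle Y,Z\rangle-\omega(43\|Z\|)-4860000\,(\omega\wedge\gamma)^\sharp(\|Z\|).\end{aligned}$$

This proves (14). It also proves (13), since $\omega(43t)\le43^2\omega^\sharp(t)$.

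Now let $Y\in\partial_\omega(f\circ\sigma)(X)$ with $\omega(t)=o(t)$. Then $Y$ is a regular subgradient. By [12, Theorem 5.3 and Lemma 4.3], every regular subgradient has the form $(U,V).\operatorname{Diag}y$ for some $y\in\mathbb R^n$ and $(U,V)\in O(n,m)^X$. Restricting the subgradient inequality to the perturbations $(U,V).\operatorname{Diag}h$ shows that $y\in\partial_\omega f(\sigma(X))$. ■

**Note 7.2** The proof of (13) and (14) also works for complex matrices, with Hermitian matrices in Sections 3 and 4 and real parts of inner products throughout. For symmetric functions of eigenvalues, omit the signed indices, take $\tilde x=\xi$ in Lemma 5.3, and apply Theorem 4.3 directly.

The transform $\omega^\sharp$ in (13) cannot be improved.

**Theorem 7.3 (Optimality)** *Let $\omega$ be a finite-valued error function, and use the norms $\|\cdot\|_\infty$. Suppose (13) holds for all dimensions, all $f$ and all $X$ with an error function $\omega'$ in place of $C\omega^\sharp$. Then $\omega'(t)\ge\omega^\sharp(t)$ for all $t>0$.*

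**Proof.** Choose $t=g_1<\dots<g_N$. Put $\delta_1=\omega(g_1)$ and $\delta_j=\omega(g_j)-\omega(g_{j-1})$ for $j>1$. Let $n=m=2N$ and $c_j=2jg_N$, and let the $j$th pairs of entries of $x$ and $y$ be

$$(c_j+g_j,\ c_j)\qquad\text{and}\qquad(Kj,\ Kj+\delta_j/g_j).$$

For large $K$ we have $y^T(Px-x)<0$ unless $P$ merely swaps entries within some pairs. Swapping within the pairs $j\in J$ gives

$$y^T(Px-x)=\sum_{j\in J}\delta_j\le\omega(\|Px-x\|_\infty).$$

Thus $y\in\partial_\omega f(x)$, where $f$ is zero on $P_{(-)}(n)x$ and $+\infty$ elsewhere. By assumption and invariance, $\operatorname{Diag}y\in\partial_{\omega'}(f\circ\sigma)(\operatorname{Diag}x)$.

Conjugate the $j$th $2\times2$ block of $\operatorname{Diag}x$ by the rotation through the angle $\arcsin(t/g_j)$, and call the resulting matrix $\operatorname{Diag}x+Z$. The singular values are unchanged and $\|Z\|_\infty=t$. Hence

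$$\omega'(t)\ge\langle\operatorname{Diag}y,Z\rangle=\sum_j\delta_j\frac{t^2}{g_j^2}=\omega_0^\sharp(t),\qquad\text{where }\ \omega_0(u)=\sum_{j:\,g_j\le u}\delta_j.$$

As the grid $(g_j)$ becomes finer and longer, $\omega_0\to\omega$ almost everywhere on $[t,\infty)$. Fatou's lemma completes the proof. ■

**Corollary 7.4 (The Lewis–Sendov Formula)** *Formula (1) holds for every absolutely symmetric $f$.*

**Proof.** Let $\omega(t)=o(t)$. Given $\epsilon>0$, choose $\delta>0$ with $\omega(u)\le\epsilon u$ on $[0,\delta]$. Then $(\omega\wedge\gamma)^\sharp(t)\le2\epsilon t+\gamma t^2/\delta^2$ for $t\le\delta$. So the error in (14) is $o(\|Z\|)$, which gives one inclusion. The other is (15). ■

The limiting and horizon formulae then follow by the limiting arguments of [12].

**Corollary 7.5 (Hölder Smoothness)** *Let $1<p<2$. Suppose $f$ is absolutely symmetric and differentiable, and that for some absolutely symmetric norm*

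$$|f(x+h)-f(x)-\nabla f(x)^Th|\le K\|h\|^p\quad\text{for all }x,h.$$

*Then $f\circ\sigma$ satisfies the same inequality on $M_{n,m}$ with the constant $2CK/(2-p)$.*

**Proof.** Apply (13) to $f$ and $-f$ with $\omega(t)=Kt^p$. Here $\omega^\sharp=2\omega/(2-p)$. ■

The *modulus of smoothness* of a norm is

$$\rho(t)=\sup\big\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|\le t\big\}.$$

**Corollary 7.6 (Unitarily Invariant Norms)** *Let an absolutely symmetric norm have modulus of smoothness $\rho$, and let $\rho_M$ be the modulus of the corresponding norm on $M_{n,m}$. Then*

$$\rho\le\rho_M\le2C\rho^\sharp.$$

*In particular, if $\rho(t)\le Kt^p$ for all $t$, where $1<p<2$, then $\rho_M(t)\le4CKt^p/(2-p)$. If $\rho(t)\le Kt^2$ for all $t$, then $\rho_M(t)\le4CKt^2\big(1+\log\frac1{Kt}\big)$ for $0<t\le1/K$.*

**Proof.** Diagonal matrices give $\rho\le\rho_M$. Let $\|X\|=1$, and let $y$ be a subgradient of the norm at $x=\sigma(X)$. Since $\|x-h\|\ge1-y^Th$, we have $\|x+h\|\le1+y^Th+2\rho(\|h\|)$. Applying (13) to $f=-\|\cdot\|$ gives a matrix $Y$ with

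$$\|X+Z\|\le1+\langle Y,Z\rangle+2C\rho^\sharp(\|Z\|)\quad\text{for all }Z.$$

Now average over $\pm Z$. The special cases follow by integration, using also $\rho(t)\le t$ for the last one. ■

By Lindenstrauss's duality formula [14, Proposition 1.e.2], a modulus of convexity of power type $q>2$ therefore also passes to matrices with dimension-free constants.

The estimates extend to infinite dimensions; for convex spectral functions of compact operators, see [4]. Let $E$ be a symmetric Banach sequence space in which the finitely supported sequences are dense. Let $S_E$ be the space of compact operators $W$ on real $\ell_2$ with $\sigma(W)\in E$, normed by $\|\sigma(W)\|$.

**Corollary 7.7 (Operator Ideals)** *Let $f:E\to[-\infty,+\infty]$ satisfy $f(v)=f(\hat v)$ for all $v$. If $y\in E^*$ is a regular (Fréchet) subgradient of $f$ at $x$, then $Z\mapsto\sum_iy_iZ_{ii}$ is a regular subgradient of $f\circ\sigma$ at $\operatorname{Diag}x$ in $S_E$.*

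**Proof.** Let $\omega(t)=o(t)$ be an error function for $y$, and put $\gamma=2\|x\|\|y\|_*$. Let $W=\operatorname{Diag}x+Z$ with $Z\neq0$. Approximating singular vectors by finitely supported orthonormal vectors, choose matrices $W_k$ of order $N_k\ge k$, with singular values $\sigma_1(W),\dots,\sigma_k(W),0,\dots,0$, such that $W_k\to W$ in $S_E$.

Apply Theorem 6.1 to the first $N_k$ entries of $x$ and $y$, with $W_k$ as the perturbed matrix, and bound $\Gamma$ as in Theorem 7.1. Append $\sigma_{k+1}(W),\sigma_{k+2}(W),\dots$ to the resulting vector. This gives $z^k\in E$ with $f(z^k)=f(\sigma(W))$. Tails tend to zero in $E$, so as $k\to\infty$ we have $\|z^k-x\|\le43\|Z\|+o(1)$ and

$$\sum_iy_iZ_{ii}\le\langle y,z^k-x\rangle+C(\omega\wedge\gamma)^\sharp(\|Z\|)+o(1).$$

Thus (14) holds with $44$ in place of $43$, and we conclude as in Corollary 7.4. ■

Finally, we show that the dimension-free power estimates in Corollaries 7.5 and 7.6 fail at $p=2$, even for smooth convex functions.

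**Proposition 7.8 (Exponent Two)** *Let $n$ be even.*

*(a) There is a smooth absolutely symmetric $f$ on $\mathbb R^n$ with $0\le\nabla^2f(x)[h,h]\le2\|h\|_\infty^2$ for all $x,h$, such that $f\circ\sigma$ has second derivative at least $n/4$ at some $X\in M_{n,n}$ in a direction $Z$ with $\|Z\|_\infty=1$.*

*(b) There is an absolutely symmetric norm on $\mathbb R^n$ with $\rho(t)\le15t^2$ for all $t$, whose matrix norm on $M_{n,n}$ has $\sup_{t>0}\rho_M(t)/t^2\ge\sqrt n/40$.*

**Proof. Part I. An auxiliary function.** We claim that for every $N$ and $\epsilon>0$ there are a function $u\in C_c^\infty(\mathbb R^N)$, even in each variable, and a point $d^*$ with positive entries, such that

$$\nabla u(d^*)=d^*/2,\qquad-\epsilon\|h\|_\infty^2\le\nabla^2u(d)[h,h]\le(1+\epsilon)\|h\|_\infty^2\quad\text{for all }d,h.$$

Take an even $\phi\in C_c^\infty(\mathbb R)$ with $-\epsilon/2\le\phi''\le1$ and $\phi'=1/2$ near $1$. This settles $N=1$.

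Suppose $u,d^*$ work for $N-1$ and $\epsilon/2$. Choose smooth compactly supported cutoffs $\chi$ on $\mathbb R$ and $\kappa$ on $\mathbb R^{N-1}$, even in each variable and with values in $[0,1]$. We require that $\kappa=1$ near $0$, that $\chi=1$ near $1$, and that $\phi''=0$ on the support of $\chi$. The function

$$(d,d_N)\mapsto\phi(d_N)\kappa(\delta d)+\chi(d_N)\,\delta^2u(d/\delta)$$

has Hessian form

$$\phi''(d_N)\kappa(\delta d)h_N^2+\chi(d_N)\nabla^2u(d/\delta)[h,h]+O(\delta)\|(h,h_N)\|_\infty^2,$$

uniformly in $(d,d_N)$. At most one of the first two terms is nonzero at any point. For small $\delta$, this function and the point $(\delta d^*,1)$ prove the claim.

**Part II. The convex function.** Let $n=2N$, and use coordinates

$$x=(c_1+d_1,\,c_1-d_1,\dots,c_N+d_N,\,c_N-d_N).$$

Fix $c^*$ with distinct positive entries and $2\sum_j(c_j^*)^4=1$. Fix $\epsilon>0$ at most $1/(4n)$ and at most $\min_j(c_j^*)^2$, and take $u,d^*$ from Part I.

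Consider $\kappa(c-c^*)\,\delta^2u(d/\delta)$, where now $\kappa$ is a cutoff on $\mathbb R^N$ with small support, equal to $1$ near $0$. This function is invariant under swaps within pairs. For small $\delta$, its distinct images under $P_{(-)}(n)$ have disjoint supports, on which all $|x_i|\ge\frac12\min_jc_j^*$. Their sum $v$ is absolutely symmetric and, for small $\delta$,

$$-2\epsilon\|h\|_\infty^2\le\nabla^2v(x)[h,h]\le(1+2\epsilon)\|h\|_\infty^2.$$

Also $v$ and $\nabla v$ tend to zero uniformly as $\delta\to0$.

Let $x^*$ be the point with $c=c^*$ and $d=\delta d^*$, and let $X=\operatorname{Diag}x^*$. Let $Z$ be block diagonal with blocks $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For small $\theta$, the singular values of $X+\theta Z$ are $c_j\pm(d_j^2+\theta^2)^{1/2}$. So any absolutely symmetric $g$ that is smooth near $x^*$ satisfies

$$g(\sigma(X+\theta Z))=g(x^*)+\frac{\theta^2}2\sum_j\frac1{d_j}\frac{\partial g}{\partial d_j}(x^*)+o(\theta^2).\tag{16}$$

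The sum equals $N/2=n/4$ for $g=v$, and it is nonnegative for $g=\|\cdot\|_2^2$ and $g=\|\cdot\|_4^4$. Hence $f=v+\epsilon\|\cdot\|_2^2$ proves (a).

**Part III. The norm.** By the choice of $\epsilon$, the function $f=v+\|\cdot\|_4^4$ is convex, and $\nabla^2f(x)[h,h]\le(12\|x\|_4^2+2)\|h\|_4^2$. Let $\nu$ be the norm with unit ball $\{f\le f(x^*)\}$. As $\delta\to0$, we have $\nu/\|\cdot\|_4\to1$ and $x^T\nabla f(x)\to4$, uniformly on the unit sphere of $\nu$. On that sphere, implicit differentiation gives

$$\nabla\nu(x)=\frac{\nabla f(x)}{x^T\nabla f(x)},\qquad\nabla^2\nu(x)[h,h]=\frac{\nabla^2f(x)[h',h']}{x^T\nabla f(x)},\qquad h'=h-(\nabla\nu(x)^Th)\,x.$$

Since $\nu(h')\le2\nu(h)$, for small $\delta$ we get $\nabla^2\nu(x)[h,h]\le15\nu(h)^2/\nu(x)$ for all $x\ne0$. This gives $\rho(t)\le15t^2$ for $t\le1/2$. For larger $t$ the bound follows from $\rho(t)\le t$.

On the other hand, as $\delta\to0$ the sum in (16) for $g=\nu$ is at least $n/16-o(1)$, while $\nu(\sigma(Z))^2\to\sqrt n$. Hence $\sup_t\rho_M(t)/t^2\ge\sqrt n/32-o(1)$, which proves (b). ■

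## References

[1] A.B. ALEKSANDROV and V.V. PELLER. Operator Hölder–Zygmund functions. *Advances in Mathematics*, 224:910–966, 2010.

[2] K. BALL, E.A. CARLEN, and E.H. LIEB. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

[3] R. BHATIA. *Matrix Analysis.* Springer, New York, 1997.

[4] J.M. BORWEIN, J. READ, A.S. LEWIS, and Q. ZHU. Convex spectral functions of compact operators. *Journal of Nonlinear and Convex Analysis*, 1:17–35, 2000.

[5] H.T. BÙI, M.N. BÙI, and C. CLASON. Variational analysis in spectral decomposition systems. arXiv:2510.11433, 2025.

[6] V.I. CHILIN, A.V. KRYGIN, and F.A. SUKOCHEV. Local uniform and uniform convexity of non-commutative symmetric spaces of measurable operators. *Mathematical Proceedings of the Cambridge Philosophical Society*, 111:355–368, 1992.

[7] C. DING, E. SARABI, and S. WANG. Twice epi-differentiability of spectral functions and its applications. arXiv:2602.05357, 2026.

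[8] D. DRUSVYATSKIY and C. KEMPTON. Variational analysis of spectral functions simplified. arXiv:1506.05170, 2015.

[9] J. HE, C. KAN, and W. SONG. Twice epi-differentiability of orthogonally invariant matrix functions and application. arXiv:2412.09898, 2024.

[10] S.M. KAKADE, S. SHALEV-SHWARTZ, and A. TEWARI. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13:1865–1890, 2012.

[11] A.S. LEWIS. Nonsmooth analysis of eigenvalues. *Mathematical Programming*, 84:1–24, 1999.

[12] A.S. LEWIS and H.S. SENDOV. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13:213–241, 2005.

[13] A.S. LEWIS and H.S. SENDOV. Nonsmooth analysis of singular values. Part II: Applications. *Set-Valued Analysis*, 13:243–264, 2005.

[14] J. LINDENSTRAUSS and L. TZAFRIRI. *Classical Banach Spaces II.* Springer, Berlin, 1979.

[15] B.F. LOURENÇO and A. TAKEDA. Generalized subdifferentials of spectral functions over Euclidean Jordan algebras. arXiv:1902.05270, 2019.

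[16] A. MOHAMMADI and E. SARABI. Parabolic regularity of spectral functions. arXiv:2301.04240, 2023.

[17] N. TOMCZAK-JAEGERMANN. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$. *Studia Mathematica*, 50:163–182, 1974.

[18] N. TOMCZAK-JAEGERMANN. Uniform convexity of unitary ideals. *Israel Journal of Mathematics*, 48:249–254, 1984.
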